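# THE MINIMAX ERROR FLOOR OF EXACTLY NORMALIZED FEDERATED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When federated workers normalize their gradients, existing guarantees stop at an error floor that can be as large as the gradient dispersion $\sigma$. We determine how much of this floor is forced by the loss of gradient magnitudes. Consider $\mu$-strongly convex workers with Hessian dissimilarity $\tau$ and a $Q$-Lipschitz average Hessian. In every dimension $d\ge2$, the smallest gradient norm that any algorithm can guarantee from gradient directions is

$$\Theta\Big(\sigma\cdot\min\Big\{1,\ \frac{\tau}{\mu},\ \Big(\frac{Q\sigma}{\mu^2}\Big)^{1/3}\Big\}\Big),$$

with universal constants. The floor therefore vanishes if the average objective is quadratic or if the workers share their Hessians. In dimension one, neither condition suffices alone. For $d\ge3$, two explicit server rules attain the bound. Both apply to stochastic, non-convex, $(L_0,L_1)$-smooth objectives that are curved along three known directions, and both keep the round complexity of two-level normalization up to a logarithmic factor. We also obtain matching bounds under heavy-tailed noise and higher-order smoothness.

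## 1 INTRODUCTION

In federated learning, a server fits one model by combining updates computed on many separate datasets (McMahan et al., 2017). The sizes of these updates are often unreliable. Gradients may explode where curvature is large (Zhang et al., 2020), and a worker may inflate its update to gain influence (Chakarov et al., 2024). Replacing each gradient by its direction protects against both problems.

Anonymous (2026) analyzes a method that normalizes every local step and also normalizes the server aggregate. Under $(L_0,L_1)$-smoothness, it has a two-phase rate down to a floor $\delta$, the dispersion of gradient norms within a round. That paper describes the floor as unavoidable, and its method does have one. Take three workers $F_i(x)=\frac\mu2\|x-a_i\|^2$ with centers $a,a,-2a$, as in Chen et al. (2020b). Started at $2a$ with one local step and a small server step, the method oscillates around the median $a$. The gradient norm there has the same order as the disagreement between workers.

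There is also a simple reason to expect a floor for every algorithm. Rescaling one worker's loss moves the global minimizer without changing any gradient direction (Safaryan & Richtárik, 2021). However, the rescaled losses need not satisfy the assumptions under which the method is analyzed. This raises the question: *under the usual smoothness and heterogeneity conditions, how accurately can the average loss be minimized from gradient directions alone?*

We answer it by letting the server compare directions at different models. At a distant model the gradient is large, so normalization causes little bias, and two opposite probes reveal information about the gradient between them. At nearby models, a worker's direction turns at a rate inversely proportional to its gradient norm, so comparing these rates recovers the missing weights. A lower bound shows that the better of these two mechanisms is optimal.

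Our contributions are as follows.

- **The minimax floor.** Theorem 3.3 determines the floor over all direction-only algorithms. Its constants do not depend on the dimension, the number of workers, or the condition number.
- **A smaller floor with unchanged workers.** Algorithm 1 uses only the doubly normalized aggregate of Anonymous (2026). It replaces $\delta$ by $O(\sigma^{4/3}Q^{1/3}\mu^{-2/3})$ and allows non-convexity, local steps, stochastic gradients, and partial participation (Theorem 3.1).
- **Exact convergence under shared curvature.** Algorithm 2 has floor $O(\sigma\tau/\mu)$, where similarity is required only for one $3\times3$ block of the Hessians (Theorem 3.2).
- **Extensions.** We find the sharp exponents for heavy-tailed noise and higher-order smoothness, and show that dimension one behaves differently. For regression models with an output bias and at least two outputs, four normalized gradients determine the exact gradient.

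## 2 PROBLEM SETUP AND PROBING ALGORITHMS

There are $m$ workers, and the goal is to minimize

$$f(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\mathbb E_\xi[F_i(x,\xi)],\qquad x\in\mathbb R^d.$$

Write $u(g)=g/\|g\|$, with $u(0)=0$.

### 2.1 Assumptions on the Objective

**Assumption 2.1 (Generalized smoothness).** The function $f$ is $C^2$ and bounded below by $f^*$. Every $\phi\in\{f,F_1,\dots,F_m\}$ is $(L_0,L_1)$-smooth:

$$\|\nabla\phi(y)-\nabla\phi(x)\|\le(L_0+L_1\|\nabla\phi(x)\|)\|y-x\|\quad\text{if }\|y-x\|\le1/L_1.$$

A probe is informative only if it changes the gradient. We require this along a few directions.

**Assumption 2.2 (Three curved directions).** The server knows a matrix $U=[e_1,e_2,e_3]$ with orthonormal columns and range $\mathcal U$. There are $\mu>0$ and $Q\ge0$ such that, for all $x$, all unit $e\in\mathcal U$, and all $s\in\mathbb R$,

$$e^\top\nabla^2f(x)e\ge\mu,\qquad\|(\nabla^2f(x+se)-\nabla^2f(x))e\|\le Q|s|.$$

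The objective may be flat or non-convex in other directions. For example, three output biases of a network with squared loss satisfy Assumption 2.2 with $\mu=1$ and $Q=0$.

### 2.2 Assumptions on Noise and Heterogeneity

**Assumption 2.3 (Gradient dispersion).** Stochastic gradients are unbiased, and for all $i$ and $x$,

$$\mathbb E\|\nabla F_i(x,\xi)-\nabla F_i(x)\|^2\le\sigma_{loc}^2,\qquad\|\nabla F_i(x)-\nabla f(x)\|\le\sigma_{glob}.$$

We put $\sigma=\sigma_{loc}+\sigma_{glob}$. A sample $\xi$ may be a mini-batch. Apart from the $C^2$ requirement, Assumptions 2.1 and 2.3 are those of Anonymous (2026). The next assumption is used only for Algorithm 2.

**Assumption 2.4 (Block similarity).** Every $F_i(\cdot,\xi)$ is $C^2$ and $(L_0,L_1)$-smooth, and

$$\|U^\top(\nabla^2F_i(x,\xi)-\nabla^2f(x))U\|\le\tau\quad\text{for all }x.$$

### 2.3 Two Probing Algorithms

Let $\mathrm{Round}(y)$ denote the following procedure. The server samples a set $S$ of $n$ workers uniformly without replacement. Each $i\in S$ starts at $y^i_0=y$ and takes $K$ steps

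$$y^i_{k+1}=y^i_k-\eta_{loc}\,u(g^i_k),\qquad g^i_k=\nabla F_i(y^i_k,\xi^i_k),$$

with fresh independent samples. The average displacement determines $V=\frac1{nK}\sum_{i,k}u(g^i_k)$. The procedure returns $u(V)$, or a fixed unit vector if $V=0$. The method of Anonymous (2026) is $x_{t+1}=x_t-\eta\,\mathrm{Round}(x_t)$.

Put $e(\vartheta)=e_1\cos\vartheta+e_2\sin\vartheta$. A *probe of $x$ at angle $\vartheta$* computes

$$D^\pm=\mathrm{Round}(x\pm re(\vartheta)),\qquad W=D^++D^-.$$

The bisector $u(W)$ detects the component of $\nabla f(x)$ orthogonal to $D^+$. Algorithm 1 searches for a second probe that detects the remaining component.

**Algorithm 1 (Distant probes).** Input: $x_0$, radius $r$, stepsizes $\eta_{loc},\eta$, depth $J$. For $t=0,\dots,T-1$:

1. Probe $x_t$ at $\vartheta_0=0$ to get $D_0^\pm,W_0$. Set $I=[0,\pi]$.
2. For $j=1,\dots,J$:
   - Probe $x_t$ at the midpoint $\vartheta_j$ of $I$, and put $c_j=\langle D_j^+,D_0^+\rangle$.
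   - If $|c_j|\le1/2$ or $\|W_j\|\ge1/4$, leave the loop.
   - Otherwise, make $\vartheta_j$ the left endpoint of $I$ if $c_j>1/2$, and the right endpoint if $c_j<-1/2$.
3. With $j$ the last probe, set $d_t=\frac12(u(W_0)+u(W_j))$ and $x_{t+1}=x_t-\eta d_t$.

The second algorithm reads individual messages and evaluates each sample at four nearby points. Put $e_0=0$.

**Algorithm 2 (Nearby probes).** Input: $x_0$, radius $r$, stepsize $\eta$. For $t=0,\dots,T-1$:

1. Sample $S$ as above. Each $i\in S$ draws one fresh $\xi_i$ and sends $u_{i,l}=u(\nabla F_i(x_t+re_l,\xi_i))$ for $l=0,1,2,3$.
2. For all $i,j\in S$, choose a unit vector $v_{ij}=v_{ji}\in\mathcal U$ orthogonal to $u_{i,0}$ and $u_{j,0}$. Compute
$$\kappa_{ij}=\Big(\sum_{l=1}^3\langle v_{ij},u_{i,l}\rangle^2\Big)^{1/2},\qquad\omega_i=\Big(\sum_{j\in S}\frac{\kappa_{ij}}{\kappa_{ji}}\Big)^{-1}.$$
3. Set $d_t=u(\sum_{i\in S}\omega_iu_{i,0})$ and $x_{t+1}=x_t-\eta d_t$.

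### 2.4 The Minimax Floor

A *direction-only algorithm* makes finitely many adaptive queries $(i,x)$, receives $u(\nabla F_i(x,\xi))$, and outputs a point $\hat x$. It may randomize, reuse samples, and know all problem parameters. Both algorithms above are of this type.

Let $\mathcal P$ be the class of noiseless $C^2$ instances for which $\nabla^2f$ is $Q$-Lipschitz, $\|\nabla f(0)\|\le G_0$, and, everywhere,

$$\mu I\preceq\nabla^2F_i\preceq LI,\qquad\|\nabla F_i-\nabla f\|\le\sigma,\qquad\|\nabla^2F_i-\nabla^2f\|\le\tau.$$

We always take $L\ge3\mu$ and $G_0\ge\sigma>0$. Define

$$\mathrm{Floor}(\mathcal P)=\inf_{\text{direction-only algorithms}}\ \sup_{\mathcal P}\ \mathbb E\|\nabla f(\hat x)\|.$$

This is also the minimax error of gradient-based optimization when an adversary multiplies each gradient by an arbitrary positive number. Such an adversary can normalize every gradient, and it cannot affect a direction-only algorithm.

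### 2.5 Notation

Norms are Euclidean or operator norms, and $P_a$ is the projection onto $a^\perp$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants unless stated otherwise. We write

$$\Delta_0=f(x_0)-f^*,\qquad\chi=\frac{Q\sigma}{\mu^2},\qquad\nu_K=\frac{\sigma_{loc}}{\sqrt{nK}}+\gamma\sigma_{glob},$$

where $\gamma^2=\frac{m-n}{n(m-1)}$, and $\gamma=0$ if $n=m$.

## 3 MAIN RESULTS

### 3.1 Non-Convex Case

**Theorem 3.1 (Distant probes).** *There is a universal $c>0$ with the following property. Suppose Assumptions 2.1–2.3 hold. Let $r,\lambda>0$, set $J=\lceil\log_2(2+13L_0/\mu+13L_1r)\rceil$, and choose positive stepsizes*

$$\eta_{loc}\le\frac{c\lambda\exp(-L_1r)}{K(L_0+L_1\sigma_{glob}+L_1\lambda)},\qquad\eta\le\frac{c\lambda}{L_0+L_1\lambda}.$$

*Then Algorithm 1 satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\lesssim\frac{\Delta_0}{\eta T}+\lambda+\sqrt J\,\nu_K+\min\Big\{\sigma,\frac{\sigma^2}{\mu r}\Big\}+Qr^2.$$

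Appendix A contains the proof. It uses only $e_1$ and $e_2$, so the theorem also applies when $d=2$.

If $0<\chi\le1$, choose $r=(\sigma/\mu)\chi^{-1/3}$. If $\chi>1$, choose $r=\sqrt{\sigma/Q}$. The last two terms then have order

$$\sigma\min\{1,\chi^{1/3}\}.\tag{1}$$

If $Q=0$, they can be made arbitrarily small. With $\lambda\asymp\varepsilon$ and the largest allowed $\eta$, the first two terms are at most $\varepsilon$ after

$$O\Big(J\Big(1+\frac{L_0\Delta_0}{\varepsilon^2}+\frac{L_1\Delta_0}{\varepsilon}\Big)\Big)$$

rounds. Up to the factors $J$ and $\sqrt J$, this rate and the sampling term are those of Anonymous (2026). No norm-dispersion assumption is needed.

**Theorem 3.2 (Nearby probes).** *There is a universal $c>0$ with the following property. Suppose Assumptions 2.1–2.4 hold. Let $r,\lambda>0$ and*

$$\theta:=\frac{\tau+Qr}{\mu}+L_1r\le c,\qquad0<\eta\le\frac{c\lambda}{L_0+L_1\lambda}.$$

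*Then Algorithm 2 is well defined and satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\lesssim\frac{\Delta_0}{\eta T}+\lambda+\nu_1+\theta\sigma+L_0r.$$

Appendix B contains the proof. Decreasing $r$ costs no additional rounds, so the normalization floor is $O(\sigma\tau/\mu)$. It is zero whenever the sample losses agree on one Hessian block, however much they differ elsewhere.

### 3.2 Convex Case

The better of the two preceding floors cannot be improved, even when every worker is strongly convex and noiseless.

**Theorem 3.3 (Minimax floor).** *For all $d\ge2$, $m\ge2$, and $\tau,Q\ge0$,*

$$\mathrm{Floor}(\mathcal P)\asymp\sigma\min\Big\{1,\ \frac\tau\mu,\ \Big(\frac{Q\sigma}{\mu^2}\Big)^{1/3}\Big\}.$$

Appendix C contains the proof. Three consequences follow.

- A floor of order $\sigma$ is necessary only when both $\tau\gtrsim\mu$ and $Q\gtrsim\mu^2/\sigma$.
- For fixed positive $\mu,\tau,Q$, the floor scales as $\sigma^{4/3}$ when $\sigma\to0$.
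- When $\tau/\mu\ge\min\{1,\chi^{1/3}\}$, Algorithm 1 attains the optimal floor. In this regime, seeing every worker's direction gives at most a constant-factor advantage over seeing only the normalized aggregate.

## 4 EXTENSIONS

The results in this section are proved in Appendix D.

### 4.1 Heavy-Tailed Local Noise

**Theorem 4.1 (Heavy tails).** *Replace the variance bound in Assumption 2.3 by $\mathbb E\|\nabla F_i(x,\xi)-\nabla F_i(x)\|^p\le\sigma_{loc}^p$, where $p\in(1,2]$. Under the other conditions of Theorem 3.1, Algorithm 1 satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\lesssim\frac{\Delta_0}{\eta T}+\lambda+J^{1/p}\Big(\frac{\sigma_{loc}}{(nK)^{(p-1)/p}}+\gamma\sigma_{glob}\Big)+\min\Big\{\sigma,\frac{\sigma^p}{(\mu r)^{p-1}}\Big\}+Qr^2.$$

*Optimizing $r$ gives the floor $O(\sigma\min\{1,\chi^{(p-1)/(p+1)}\})$. Conversely, every direction-only algorithm has $\mathbb E\|\nabla f(\hat x)\|\gtrsim\sigma\min\{1,\chi^{(p-1)/(p+1)}\}$ on some such instance with identical, $\mu$-strongly convex, $3\mu$-smooth workers.*

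### 4.2 Higher-Order Smoothness

For an integer $q\ge2$, define $\mathcal P_q$ by replacing the Hessian-Lipschitz condition in $\mathcal P$ with $\|D^{q+1}f\|\le M$.

**Theorem 4.2 (Higher-order smoothness).** *For $d,m\ge2$, with constants depending only on $q$ and $L/\mu$,*

$$\mathrm{Floor}(\mathcal P_q)\asymp\sigma\min\Big\{1,\ \frac\tau\mu,\ \Big(\frac{M\sigma^{q-1}}{\mu^q}\Big)^{1/(q+1)}\Big\}.$$

The exponent of $\sigma$ in the last regime is $2q/(q+1)$, which increases from $4/3$ toward $2$. This upper bound is information-theoretic: its estimator uses finitely many queries but is not efficient.

### 4.3 Dimension One

**Proposition 4.3.** *For $d=1$ and $m=2$, $\mathrm{Floor}(\mathcal P)\gtrsim\sigma\min\{1,\tau/\mu+\chi\}$.*

Thus the condition $d\ge2$ in Theorem 3.3 is necessary. On the line, a small floor requires both similar Hessians and a nearly quadratic objective.

### 4.4 Regression with an Output Bias

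Let $x=(w,b)$ with $b\in\mathbb R^{d_{out}}$, and let $h_w$ be any model differentiable in $w$. For a mini-batch $\xi$, consider

$$F(x,\xi)=\frac1{2|\xi|}\sum_{(s,y)\in\xi}\|h_w(s)+b-y\|^2.$$

**Proposition 4.4.** *Suppose $d_{out}\ge2$, and let $e_1,e_2$ be two bias coordinates. For any $r>0$, the four vectors $u(\nabla F(x\pm re_l,\xi))$, $l=1,2$, determine $\nabla F(x,\xi)$.*

None of Assumptions 2.1–2.4 is needed here. For these models, any method based on mini-batch gradients can be run from normalized messages with four times as many gradient evaluations.

## 5 COMPARISON WITH PRIOR WORKS

**Floors of particular methods.** Anonymous (2026) is the closest work. We take from it the round procedure, the basic assumptions, and the form of the stepsizes. Hazan et al. (2015) show that normalized SGD can require large batches, and Hübler et al. (2025) analyze it under heavy tails. Koloskova et al. (2023) prove a tight floor $\min\{\sigma,\sigma^2/c\}$ for SGD clipped at level $c$. These results concern specified update rules, whereas Theorem 3.3 covers all direction-only algorithms. Our term $\sigma^2/(\mu r)$ resembles the clipping floor, with the probe supplying an effective threshold $\mu r$.

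**Corrections before normalization.** Momentum (Cutkosky & Mehta, 2020) and error feedback (Khirirat et al., 2023; Shulgin et al., 2025) remove the bias by combining raw gradients before the nonlinearity. They require trustworthy magnitudes, so they are not direction-only.

**Dithering.** Perturbing the input of a nonlinearity is classical in control (Zames & Shneydor, 1976). Chen et al. (2020a;b) add noise to gradients before taking signs, medians, or clipped values, and Chen et al. (2020b) show that symmetric noise preserves descent. Algorithm 1 builds on this symmetrization idea. It can perturb only the model, so the perturbation passes through an unknown Hessian. The bisection removes the resulting condition-number dependence from the floor.

**Direction oracles.** Safaryan & Richtárik (2021) note the rescaling obstruction for sign methods. Gupta et al. (2025) use monotone transformations of losses to show that direction oracles cannot recover classical bargaining solutions. Our lower bounds use the same invariance while preserving quantitative smoothness and heterogeneity constraints. Algorithm 2 is analogous to recovering depth from several views (Longuet-Higgins, 1981).

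**Higher-order conditions.** Patel et al. (2024) analyze local SGD using $\tau$ and $Q$, which enter their bounds through separate additive terms. One-shot averaging (Zhang et al., 2013) is unaffected by rescaling, but its analysis uses both statistical similarity and Hessian smoothness. In Theorem 3.3, either property suffices.

## 6 CONCLUSION

We determined the error forced by exact normalization and gave server rules that attain it. The floor can be much smaller than the gradient dispersion, and it is zero for several natural classes.

The work is theoretical. The algorithms use problem parameters, and the finite differences in Algorithm 2 assume exact arithmetic. Our lower bounds concern accuracy, so the optimal number of rounds remains open. So does the minimax floor for small $\tau$ when the server sees only aggregates.

# APPENDIX

## A PROOF OF THEOREM 3.1

We work with any $p\in(1,2]$, which also proves the upper bound of Theorem 4.1. Put

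$$\beta(s)=\min\{\sigma,\sigma^p/s^{p-1}\},\quad\beta(0)=\sigma,\qquad\nu=\frac{\sigma_{loc}}{(nK)^{(p-1)/p}}+\gamma\sigma_{glob}.$$

We use the following inequality (see Hübler et al., 2025). Martingale differences $Z_j\in\mathbb R^d$ with finite $p$-th moments satisfy

$$\mathbb E\Big\|\sum_jZ_j\Big\|^p\le2\sum_j\mathbb E\|Z_j\|^p.\tag{2}$$

### A.1 Accuracy of one round

For $a\ne0$ and any $v$,

$$\|u(a+v)-u(a)\|\le\frac{2\|v\|}{\|a\|},\qquad\big\|\,\|a\|u(a+v)-a-P_av\big\|\le\frac{6\|v\|^p}{\|a\|^{p-1}}.\tag{3}$$

The first bound follows from $\|a\|u(a+v)-a=(\|a\|-\|a+v\|)u(a+v)+v$. It also shows that the second left-hand side is at most $3\|v\|$. If $\|v\|\le\|a\|/2$, Taylor's formula and $\|D^2u(g)[v,v]\|\le3\|v\|^2/\|g\|^2$ bound that side by $6\|v\|^2/\|a\|$. It is therefore always at most $6\min\{\|v\|,\|v\|^2/\|a\|\}$, which gives the second bound.

**Lemma A.1.** *Fix $y$ and put $G=\nabla f(y)$. Suppose $\|\nabla F_i(y')-\nabla F_i(y)\|\le h$ for all $i$ and all $\|y'-y\|\le K\eta_{loc}$. Then the vector $V$ in $\mathrm{Round}(y)$ satisfies*

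$$\big\|\,\|G\|V-G\big\|\le C_1(\beta(\|G\|)+h)+X,$$

*where $C_1$ is universal, $X\ge0$, and $(\mathbb EX^p)^{1/p}\le16\nu$.*

*Proof.* The case $G=0$ is trivial. Let $s=\sigma+h$. Considering $h\ge\sigma$ and $h<\sigma$ separately gives

$$B:=\min\{s,s^p/\|G\|^{p-1}\}\le4(\beta(\|G\|)+h).$$

If $\|G\|\le2s$, the error is at most $2\|G\|\le8B$, and we take $X=0$.

Suppose $\|G\|>2s$, so that $B=s^p/\|G\|^{p-1}$. Condition on $S$ and order the pairs $(i,k)$ lexicographically. Define

$$\bar g^i_k=\nabla F_i(y^i_k),\qquad\Phi(g)=\|G\|u(g),\qquad\bar\Phi^i_k=\mathbb E[\Phi(g^i_k)\mid\text{past}].$$

We have $\|\bar g^i_k-G\|\le s<\|G\|/2$. Hence (3) gives $\|\Phi(g^i_k)-\Phi(\bar g^i_k)\|\le4\|g^i_k-\bar g^i_k\|$. The martingale differences $\Phi(g^i_k)-\bar\Phi^i_k$ thus have $L^p$ norm at most $8\sigma_{loc}$. By (2), their average $X_1$ has $L^p$ norm at most $16\sigma_{loc}(nK)^{-(p-1)/p}$.

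The conditional $L^p$ norm of $g^i_k-G$ is at most $s$. The second bound in (3) gives

$$\|\bar\Phi^i_k-G-P_G(\bar g^i_k-G)\|\le6B.$$

The average of the vectors $\bar g^i_k-G$ lies within $h$ of $X_2=\frac1n\sum_{i\in S}\nabla F_i(y)-G$. The variance formula for sampling without replacement gives $\mathbb E\|X_2\|^2\le\gamma^2\sigma_{glob}^2$.

The total error is at most $6B+h+\|X_1\|+\|X_2\|$. Take $X=\|X_1\|+\|X_2\|$. ∎

### A.2 Progress of the bisectors

Fix an iteration, and write $z=\nabla f(x_t)$ and $w(\vartheta)=r\nabla^2f(x_t)e(\vartheta)$. Assumptions 2.1 and 2.2 give

$$\|\nabla^2f(x_t)\|\le L_0+L_1\|z\|,\qquad\|w(\vartheta)\|\ge\mu r.$$

**Lemma A.2.** *Suppose that, for every probe performed, there are $\rho_j^\pm\ge0$ with*

$$\|\rho_j^\pm D_j^\pm-(z\pm w(\vartheta_j))\|\le\epsilon.$$

*Then $\langle z,d_t\rangle\ge\|z\|/16-2\epsilon$.*

*Proof.* Let $\Lambda=\max\{\|z\|,\mu r\}$. For one probe, omit the index and put

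$$\tilde z=\frac{\rho^+D^++\rho^-D^-}2,\qquad\tilde w=\frac{\rho^+D^+-\rho^-D^-}2,\qquad s=\frac{\rho^++\rho^-}2.$$

Both $\|\tilde z-z\|$ and $\|\tilde w-w\|$ are at most $\epsilon$, so $s\ge\max\{\|\tilde z\|,\|\tilde w\|\}\ge\Lambda-\epsilon$. Using $\langle D^\pm,W\rangle=\|W\|^2/2$, we obtain

$$\langle\tilde z,u(W)\rangle=\frac{s\|W\|}2,\qquad\tilde z=\frac{\rho^+-\rho^-}2D^++\frac{\rho^-}2W,\qquad\tilde w=sD^+-\frac{\rho^-}2W.\tag{4}$$

Since $\rho^-/2\le s$, the middle identity gives $\|P_{D^+}\tilde z\|\le s\|W\|$. Therefore

$$\langle z,u(W)\rangle\ge\frac{s\|W\|}2-\epsilon\ge\max\Big\{-\epsilon,\ \frac12\|P_{D^+}z\|-\frac32\epsilon\Big\}.\tag{5}$$

Let $j$ be the last probe.

*Case 1: $\epsilon>\Lambda/10$.* By (5), $\langle z,d_t\rangle\ge-\epsilon\ge\|z\|/16-2\epsilon$.

*Case 2: $\|W_0\|\ge1/4$ or $\|W_j\|\ge1/4$.* One bisector has inner product at least $(\|z\|-\epsilon)/8-\epsilon$ with $z$, and the other at least $-\epsilon$. Their average is at least $\|z\|/16-2\epsilon$.

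*Case 3: $|c_j|\le1/2$.* The matrix $D_0^+(D_0^+)^\top+D_j^+(D_j^+)^\top$ has norm $1+|c_j|\le3/2$. Thus

$$\|P_{D_0^+}z\|^2+\|P_{D_j^+}z\|^2\ge\|z\|^2/2,$$

and (5) gives $\langle z,d_t\rangle\ge\|z\|/(4\sqrt2)-3\epsilon/2$.

Suppose none of these cases occurs. Then $I$ is halved $J$ times, and every probe has $\|W\|<1/4$. For a probe with $\pm\langle D^+,D_0^+\rangle>1/2$, the last identity in (4) gives

$$\pm\langle w,D_0^+\rangle\ge s/4-\epsilon\ge\Lambda/8.$$

This applies with the plus sign at $\vartheta=0$, and $w(\pi)=-w(0)$. Hence $\langle w,D_0^+\rangle$ is always at least $\Lambda/8$ at the left endpoint of $I$ and at most $-\Lambda/8$ at the right endpoint. For the final interval,

$$\frac\Lambda4\le\pi2^{-J}r(L_0+L_1\|z\|)\le\pi2^{-J}\Big(\frac{L_0}\mu+L_1r\Big)\Lambda.$$

This contradicts the choice of $J$, since $4\pi<13$. ∎

### A.3 Descent

Condition on $x_t$. Consider a round started at $y=x_t\pm re(\vartheta)$, and put $G=\nabla f(y)$. By Assumption 2.2,

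$$\|G-(z\pm w(\vartheta))\|\le Qr^2/2.\tag{6}$$

Grönwall's inequality gives $L_0+L_1\|G\|\le\exp(L_1r)(L_0+L_1\|z\|)$. Also $K\eta_{loc}\le1/L_1$. The drift in Lemma A.1 is therefore at most

$$K\eta_{loc}(L_0+L_1\sigma_{glob}+L_1\|G\|)\le c(\lambda+\|z\|)=:h.$$

We next show that

$$C_1\beta(\|G\|)\le\frac{\|z\|}{256}+C(\beta(\mu r)+Qr^2).\tag{7}$$

If $\|z\|\ge256C_1\sigma$ or $Qr^2\ge\sigma$, this follows from $\beta\le\sigma$. Otherwise $\|z\|+Qr^2/2\le C_2\sigma$, where $C_2=256C_1+1$, and there are two possibilities.

- If $\mu r\ge2C_2\sigma$, then (6) gives $\|G\|\ge\mu r/2$, so $\beta(\|G\|)\le2\beta(\mu r)$.
- If $\mu r<2C_2\sigma$, then $\beta(\|G\|)\le\sigma\le2C_2\beta(\mu r)$.

This proves (7).

For the output $D$ of the round, the choice $\rho=\|G\|\|V\|$ gives $\rho D=\|G\|V$. By Lemma A.1, (6), and (7), Lemma A.2 applies with

$$\epsilon=\Big(\frac1{256}+C_1c\Big)\|z\|+C(\lambda+\beta(\mu r)+Qr^2)+\max X,$$

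where the maximum is over the at most $2J+2$ rounds of the iteration. Each round uses fresh randomness, so its moment bound holds conditionally on earlier rounds. Setting $X=0$ for rounds not performed, we get

$$\mathbb E\max X\le\Big(\sum\mathbb EX^p\Big)^{1/p}\le CJ^{1/p}\nu.$$

Finally, $\|d_t\|\le1$ and $\eta\le1/L_1$. Integrating Assumption 2.1 gives

$$f(x_{t+1})\le f(x_t)-\eta\langle z,d_t\rangle+\frac{\eta^2}2(L_0+L_1\|z\|)\le f(x_t)-\eta\langle z,d_t\rangle+\frac{c\eta}2(\lambda+\|z\|).\tag{8}$$

Choose $c$ with $2C_1c+c/2\le3/128$. Then

$$\mathbb E[f(x_{t+1})\mid x_t]\le f(x_t)-\frac\eta{32}\|z\|+C\eta\big(\lambda+J^{1/p}\nu+\beta(\mu r)+Qr^2\big).$$

Taking expectations and summing over $t$ proves the theorem. ∎

## B PROOF OF THEOREM 3.2

Fix $x=x_t$, the set $S$, and the samples. Write

$$g_{i,l}=\nabla F_i(x+re_l,\xi_i),\quad a_i=\|g_{i,0}\|,\quad\bar a=\frac1n\sum_{i\in S}a_i,\quad\bar g=\frac1n\sum_{i\in S}g_{i,0},\quad b=L_0r.$$

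**Ratios of norms.** Let $v=v_{ij}$. Since $v\perp g_{i,0}$, for $l=1,2,3$ we have

$$\langle v,g_{i,l}\rangle=\int_0^rv^\top\nabla^2F_i(x+se_l,\xi_i)e_l\,ds.$$

This differs from $rv^\top\nabla^2f(x)e_l$ by at most $r(\tau+Qr)\le r\mu\theta$. Since $\|U^\top\nabla^2f(x)v\|\ge\mu$,

$$N_{ij}:=\Big(\sum_{l=1}^3\langle v,g_{i,l}\rangle^2\Big)^{1/2}\in r\|U^\top\nabla^2f(x)v\|\cdot[1-2\theta,1+2\theta].$$

The same interval contains $N_{ji}$. For $c\le1/4$, both are positive, and their ratio lies in $[\Gamma^{-1},\Gamma]$ with $\Gamma=(1+2\theta)/(1-2\theta)$. In particular $\kappa_{ij}>0$, so the algorithm is well defined.

The positive number $\rho_{ij}=N_{ij}/\kappa_{ij}$ lies between the smallest and largest of $\|g_{i,1}\|,\|g_{i,2}\|,\|g_{i,3}\|$. Smoothness of the sample loss gives $|\rho_{ij}-a_i|\le b+\theta a_i$. Moreover,

$$\frac{\kappa_{ij}}{\kappa_{ji}}=\frac{N_{ij}}{N_{ji}}\cdot\frac{\rho_{ji}}{\rho_{ij}}.$$

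**The weighted direction.** Put $Y=\sum_i\omega_iu_{i,0}$. If $\bar a>4b$, summing the last identity over $j$ yields

$$\Gamma^{-1}\frac{(1-\theta)a_i-b}{1+\theta+b/\bar a}\le n\bar a\omega_i\le\Gamma\frac{(1+\theta)a_i+b}{1-\theta-b/\bar a}.$$

Thus $|n\bar a\omega_i-a_i|\le C(\theta+b/\bar a)a_i+Cb$. Averaging over $i$ gives $\|\bar aY-\bar g\|\le C(\theta\bar a+b)$. If instead $\bar a\le4b$, then $\|\bar g\|\le4b$. In either case, some $\rho\in\{0,\bar a\}$ satisfies

$$\|\rho Y-\bar g\|\le C(\theta\bar a+b).$$

**Descent.** Let $z=\nabla f(x)$. For any $\rho\ge0$,

$$\langle z,u(Y)\rangle\ge\|\rho Y\|-\|\rho Y-z\|\ge\|z\|-2\|\rho Y-z\|.$$

Conditionally on $x$, we have $\mathbb E\bar a\le\|z\|+\sigma$ and $\mathbb E\|\bar g-z\|\le\nu_1$. Hence

$$\mathbb E\langle z,d_t\rangle\ge(1-C\theta)\|z\|-2\nu_1-C(\theta\sigma+L_0r).$$

Insert this into (8), take $c$ small enough, and sum over $t$. ∎

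## C PROOF OF THEOREM 3.3

### C.1 Upper bound

Instances in $\mathcal P$ satisfy the hypotheses of Theorem 3.1 with $L_0=L$, $L_1=0$, and any orthonormal $e_1,e_2$. Start at $0$, so that $\Delta_0\le G_0^2/(2\mu)$. Use full participation, so that $\nu_K=0$, and output a uniformly random iterate. Taking $\lambda$ small and $T$ large shows that $\mathrm{Floor}(\mathcal P)$ is at most a constant times (1).

It remains to prove the bound $O(\sigma\tau/\mu)$. For $d\ge3$, it follows from Theorem 3.2 when $\tau/\mu$ is small, and from (1) otherwise. The following argument covers all $d\ge2$.

Let $a\wedge b$ denote the exterior product, whose norm satisfies $\|a\wedge b\|^2=\|a\|^2\|b\|^2-\langle a,b\rangle^2$.

**Lemma C.1.** *Consider either $\mathcal P$ or $\mathcal P_q$. For any $r,\zeta>0$, a direction-only algorithm can find an instance in the class whose average $\tilde f$ and minimizer $\hat x$ satisfy*

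$$\|\nabla f(y)\wedge\nabla\tilde f(y)\|\le\min\{\sigma^2,\ 2\sigma\tau\|y-\hat x\|\}+\zeta\quad\text{for }\|y-\hat x\|\le r.$$

*Proof.* Every average objective in the class has its minimizer within $G_0/\mu$ of the origin. Query all workers on a finite net of the ball of radius $G_0/\mu+r$. Choose any instance $(\tilde F_i)$ in the class that gives the same answers. One exists, namely the true instance. Define

$$A=\nabla f\wedge\nabla\tilde f,\qquad Z=-\frac1m\sum_i(\nabla F_i-\nabla f)\wedge(\nabla\tilde F_i-\nabla\tilde f).$$

Bilinearity gives $A-Z=\frac1m\sum_i\nabla F_i\wedge\nabla\tilde F_i$, which vanishes on the net. This function is Lipschitz on the ball, with a constant depending only on $r$ and the class parameters. A sufficiently fine net therefore ensures $\|A-Z\|\le\zeta/2$ throughout the ball.

The function $Z$ is bounded by $\sigma^2$ and is $2\sigma\tau$-Lipschitz. Since $A(\hat x)=0$, we also have $\|Z(\hat x)\|\le\zeta/2$. The claim follows. ∎

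Put $z=\nabla f(\hat x)$ and choose a unit vector $v\perp z$. For $0<s\le r$, strong convexity gives a point $y$ with $\nabla\tilde f(y)=\mu sv$ and $\|y-\hat x\|\le s$. At this point,

$$\|\nabla f(y)\wedge\nabla\tilde f(y)\|\ge\mu s(\|z\|-Ls).$$

Lemma C.1 now gives

$$\|z\|\le Ls+\frac{\min\{\sigma^2,2\sigma\tau s\}+\zeta}{\mu s}.\tag{9}$$

Letting $\zeta\to0$ and then $s\to0$ proves $\mathrm{Floor}(\mathcal P)\le2\sigma\tau/\mu$.

### C.2 Lower bound

Suppose two instances have the same direction oracle. Let their averages be $f^0(x)=\mu\|x-x^0\|^2+\mathrm{const}$ and a $3\mu$-smooth function $f^1$. The output has the same law on both instances, and

$$\|\nabla f^1(x^0)\|\le\|\nabla f^1(\hat x)\|+3\mu\|\hat x-x^0\|=\|\nabla f^1(\hat x)\|+\tfrac32\|\nabla f^0(\hat x)\|.$$

Consequently,

$$\max_{j=0,1}\mathbb E\|\nabla f^j(\hat x)\|\ge\tfrac25\|\nabla f^1(x^0)\|.\tag{10}$$

For $R>0$, define

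$$\psi(y)=-R^2\exp\Big(-\frac{\|y\|^2}{2R^2}\Big),\qquad\nabla\psi(y)=y\exp\Big(-\frac{\|y\|^2}{2R^2}\Big).$$

Then $\|\nabla\psi\|\le R$, $\|\nabla^2\psi\|\le1$, and $\|D^j\psi\|\le C(j)R^{2-j}$. The constants $C(j)$ do not depend on $d$. Indeed, on any line $\psi$ is a one-dimensional Gaussian times a factor of at most one, and polarization controls mixed derivatives.

Fix $0<\epsilon\le1/2$ and a vector $a$ with $\|a\|=\sigma/(6\mu)$. Set $R=\|a\|/\epsilon$. Give $\lfloor m/2\rfloor$ workers the sign $s_i=1$, as many the sign $s_i=-1$, and any remaining worker $s_i=0$. Define

$$F_i^0(x)=\mu\|x-s_ia\|^2,\qquad F_i^1(x)=F_i^0(x)+2\mu\epsilon s_i\psi(x-s_ia).$$

Both gradients are positive multiples of $x-s_ia$, so the direction oracles coincide. With $\alpha=2\lfloor m/2\rfloor/m\in[2/3,1]$, the averages are

$$f^0(x)=\mu\|x\|^2+\mathrm{const},\qquad f^1(x)=f^0(x)+\alpha\mu\epsilon\,[\psi(x-a)-\psi(x+a)].$$

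Both instances satisfy

$$\mu I\preceq\nabla^2F_i\preceq3\mu I,\qquad\|\nabla F_i-\nabla f\|\le2\mu\|a\|+4\mu\epsilon R=\sigma,\qquad\|\nabla^2F_i-\nabla^2f\|\le4\mu\epsilon.$$

For $q\ge2$, the mean value theorem gives

$$\|D^{q+1}f^1\|\le2\mu\epsilon\|a\|\sup\|D^{q+2}\psi\|\le C'(q)\,\epsilon^{q+1}\frac{\mu^q}{\sigma^{q-1}}.\tag{11}$$

Finally,

$$\|\nabla f^1(0)\|=2\alpha\mu\epsilon\|a\|\exp(-\epsilon^2/2)\in[\epsilon\sigma/6,\ \sigma].$$

If $\tau=0$ or $Q=0$, the lower bound is trivial. Otherwise take $\epsilon=c\min\{1,\tau/\mu,\chi^{1/3}\}$ with $c$ small. By (11) with $q=2$, both instances belong to $\mathcal P$. Then (10) gives $\mathrm{Floor}(\mathcal P)\ge\epsilon\sigma/15$. ∎

## D EXTENSION PROOFS

### D.1 Proof of Theorem 4.1

Appendix A proves the upper bound. To optimize it, take $r=(\sigma/\mu)\chi^{-1/(p+1)}$ if $0<\chi\le1$, take $r=\sqrt{\sigma/Q}$ if $\chi>1$, and let $r\to\infty$ if $Q=0$.

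For the lower bound, assume $\chi>0$. Let $0<\epsilon\le1/2$ and $R=\|a\|=\sigma/(6\mu\epsilon)$. Let $\xi\in\{0,1\}$ equal $1$ with probability $\epsilon^p$. Give all workers the sample loss

$$F^0(x,\xi)=\mu\|x-\xi a\|^2\qquad\text{or}\qquad F^1(x,\xi)=F^0(x,\xi)+\xi\mu\psi(x-a).$$

For each $\xi$, the gradient directions agree and the Hessians lie between $\mu I$ and $3\mu I$. In either instance, the gradients for $\xi=0$ and $\xi=1$ differ by at most $3\mu R$. The central $p$-th moment is therefore at most $2\epsilon^p(3\mu R)^p\le\sigma^p$. Also,

$$\|D^3f^1\|\le C\mu\epsilon^p/R=6C\epsilon^{p+1}\mu^2/\sigma.$$

This is at most $Q$ for $\epsilon=c\min\{1,\chi^{1/(p+1)}\}$ with $c$ small.

The minimizer of $f^0$ is $x^0=\epsilon^pa$, and $\|x^0-a\|\in[R/2,R]$. Hence

$$\|\nabla f^1(x^0)\|\ge\epsilon^p\mu R/4=\sigma\epsilon^{p-1}/24.$$

Apply (10). ∎

### D.2 Proof of Theorem 4.2

The lower bound follows from Appendix C.2, using (11) with the given $q$.

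For the upper bound, use the estimator of Lemma C.1. Inequality (9) gives the bound $2\sigma\tau/\mu$ as before. With $s=r=\sigma/\sqrt{L\mu}$, it also gives the bound $2\sigma\sqrt{L/\mu}$.

Put $\epsilon=(M\sigma^{q-1}/\mu^q)^{1/(q+1)}$. It remains to prove the bound $O(\epsilon\sigma)$ when $0<\epsilon^2\le1/(4q)$. The case $M=0$ then follows by monotonicity in $M$. Take $\zeta=\sigma^2$ and $r=\sigma/(\mu\epsilon)$, so that $b:=Mr^q=\epsilon\sigma$.

Let $z=\nabla f(\hat x)$, and choose a unit vector $e$ with $\nabla^2\tilde f(\hat x)e\perp z$. Let $H(s)$ and $\tilde H(s)$ be the Taylor polynomials of degree $q-1$ at $s=0$ of $\nabla f(\hat x+se)$ and $\nabla\tilde f(\hat x+se)$. On $[-r,r]$, their remainders are at most $b$. The two gradients there have norms at most $\|z\|+Lr$ and $Lr$. By Lemma C.1,

$$\max_{|s|\le r}\|H(s)\wedge\tilde H(s)\|\le2\sigma^2+b(\|z\|+2Lr+b).$$

Since $\tilde H(0)=0$, the derivative of $H\wedge\tilde H$ at zero is $z\wedge\nabla^2\tilde f(\hat x)e$. Its norm is at least $\mu\|z\|$.

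Bernstein's inequality states that a real polynomial $\phi$ of degree at most $N$ satisfies $|\phi'(0)|\le(N/r)\max_{[-r,r]}|\phi|$. Applying it to scalar projections of $H\wedge\tilde H$ gives

$$\mu r\|z\|\le2q\big[2\sigma^2+b(\|z\|+2Lr+b)\big].$$

Because $2qb\le\mu r/2$, rearranging yields $\|z\|\le20q(L/\mu)\epsilon\sigma$. ∎

### D.3 Proof of Proposition 4.3

Let $a=\sigma/(6\mu)$ and start from $F_\pm'(x)=2\mu(x\mp a)$. For $0\le\epsilon\le1$, add one of the following functions to $F_\pm'$:

$$\frac{2\mu\epsilon a}\pi\cos\frac{\pi x}{2a},\qquad\text{or}\qquad\frac{2\mu\epsilon a}\pi\Big(1\mp\sin\frac{\pi x}{2a}\Big).$$

In both cases, $F_\pm''\in[\mu,3\mu]$ and $F_\pm'(\pm a)=0$, so the direction oracle is unchanged. The heterogeneity is at most $\sigma$, and $f'(0)=\epsilon\sigma/(3\pi)$.

The first perturbation has Hessian dissimilarity zero and $|f'''|\le3\pi\epsilon\mu^2/\sigma$. The second has $f'''=0$ and Hessian dissimilarity at most $\mu\epsilon$. Thus one of them belongs to $\mathcal P$ for

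$$\epsilon=\min\{1,\max\{\tau/\mu,\chi/(3\pi)\}\}.$$

Apply (10). ∎

### D.4 Proof of Proposition 4.4

Let $g_b$ be the bias component of $\nabla F(x,\xi)$. At $x+v$, for $v\in\{\pm re_1,\pm re_2\}$, this component equals $g_b+v$. The four messages therefore determine the vectors $u(g_b+v)$.

Suppose $g_b'\ne g_b$ gave the same four vectors. For each $v$, the vectors $g_b'+v$ and $g_b+v$ would be nonzero and positively proportional. Hence $v$ would lie on the line $-g_b+\mathbb R(g_b'-g_b)$. The four values of $v$ are not collinear, so $g_b$ is determined.

For at least one $l\in\{1,2\}$, both vectors $g_b\pm re_l$ are nonzero. Dividing their norms by the norms of the bias components of the corresponding messages gives $\|\nabla F(x\pm re_l,\xi)\|$. Both full gradients are then known. Since $\nabla F$ is affine in the bias, their average is $\nabla F(x,\xi)$. ∎
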